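\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\|#2)}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}\nopagebreak}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Variational inference with infinitely many factors]
{Variational Bayes' method for functions with infinitely many factors: sharp conditions and applications to inverse problems}
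\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean-field variational Bayes' method replaces a posterior measure by a closest product measure. For finitely many blocks, and under bounds that are uniform over a class of trial measures, the theorem of Jia, Zhao, Xu, Meng and Leung gives an optimal product that is equivalent to a reference measure and solves the mean-field equations. We prove this conclusion for countably many blocks and for every optimal product, under sharp moment conditions on the potential $V$ alone. If $e^{-V}\in L^p$ and $V\in L^q$ with conjugate exponents $p,q\in(1,\infty)$, the potential of the approximation inherits both properties, with bounds independent of the number of blocks. For $V\ge0$, a first moment suffices with finitely many blocks. With infinitely many blocks and free energy at most $b$, the critical moment is $V^{1+b/\log\log V}$, and the constant $b$ is sharp. We also show that smoothness and strong log-concavity cannot replace a moment condition, which answers a question of Lacker, Mukherjee and Yeung. The theory is applied to nonlinear hierarchical inverse problems with Gaussian and Laplace noise.
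\end{abstract}

\maketitle

\section{Introduction}

In inverse problems for partial differential equations the unknown is a function, and the Bayesian solution is a probability measure on an infinite-dimensional space \cite{Stuart}. Sampling this measure can require a very large number of forward solves. The variational Bayes' method (VBM) looks instead for the nearest member of a tractable family in Kullback--Leibler (KL) divergence. To understand what happens under mesh refinement, one needs a theory of this optimization problem on the function space itself.

Pinski, Simpson, Stuart and Weber \cite{PSSW} developed such a theory for Gaussian families. Jia, Zhao, Xu, Meng and Leung \cite{JZXML} treated mean-field families, in which the unknowns are split into $M$ independent blocks. Their main result, Theorem 2.10 of \cite{JZXML}, provides a minimizer with two properties:
\begin{enumerate}
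\item it is equivalent to a product reference measure, so it excludes no event that the posterior allows;
\item the potential of each factor is the average of the full potential over the other factors.
\end{enumerate}
There $M$ is finite, the factors are confined to auxiliary classes, and two integral bounds must hold uniformly over these classes. The statement was relaxed in \cite{JWLM} and used for non-centered models in \cite{SJ}. In these versions $M$ is still finite, and the hypotheses still involve the approximating measures.

On $\R^n$, Lacker, Mukherjee and Yeung \cite{LMY} proved (1), (2) and uniqueness for strongly log-concave targets whose log-density satisfies a growth bound. They asked whether this bound is needed \cite[Section 1.3.3]{LMY}. Later work concerns the stability of the minimizer \cite{SWGN} and the convergence of coordinate ascent \cite{AL,BPY,CCP}, again with finitely many blocks. Infinite products do appear in nonparametric statistics, where the emphasis is on contraction rates \cite{Castillo,ZG}.

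The cheapest form of VBM makes all the coefficients of the unknown function independent. The number of blocks then grows with the discretization, and the limit problem has $M=\infty$. This case is different in kind. For a nonnegative potential each factor has a bounded density, so a finite product does too, but an infinite product need not. We know of no earlier result giving (1) and (2) for general posteriors when $M=\infty$. This paper makes the following contributions.
\begin{itemize}
\item For $M\le\infty$ we prove (1) and (2) for every minimizer over all product measures, assuming only $e^{-V}\in L^p$ and $V\in L^q$, where $V$ is the potential, $1<p<\infty$ and $1/p+1/q=1$. The estimates do not depend on $M$ (Theorem \ref{thm:main}), and $q$ cannot be lowered (Theorem \ref{thm:two}).
\item For $V\ge0$ and $M=\infty$ we find the critical moment condition, including its constant (Theorems \ref{thm:end} and \ref{thm:inf}). It lies strictly between $L^1$ and every $L^{1+\delta}$.
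\item We construct a smooth strongly log-concave measure on $\R^3$ whose mean-field approximation vanishes on a half-space (Theorem \ref{thm:convex}). Thus the growth bound in \cite{LMY} cannot be dropped.
\item We prove subsequential convergence of discretized minimizers, and we extend the hierarchical models of \cite{JZXML} to nonlinear forward maps and arbitrary factorizations of the coefficients.
\end{itemize}

Section \ref{sec:general} contains the general theory and Section \ref{sec:app} the applications. Section \ref{sec:ex} gives the examples that show sharpness, and Section \ref{sec:con} lists some remaining questions. The proofs are collected in the Appendix.

\section{General theory on countable product spaces}\label{sec:general}

Subsection \ref{sec:exist} records what is true without moment conditions. The main theorems are in Subsection \ref{sec:mf}.

\subsection{Existence theory}\label{sec:exist}
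Let $I=\{1,\dots,M\}$, or $I=\mathbb N$ when $M=\infty$. For $i\in I$ let $(\mathcal H_i,\mu_r^i)$ be a probability space, and put $\mathcal H=\prod_i\mathcal H_i$ and $\mu_r=\prod_i\mu_r^i$. No topology is needed. The symbols $\E$, $L^p$ and $\|\cdot\|_p$ refer to the reference measure $\mu_r$. The posterior $\mu$ is given by
\begin{equation}
\frac{d\mu}{d\mu_r}=\frac1Z e^{-V},\qquad 0<Z=\E e^{-V}<\infty,
\end{equation}
where $V:\mathcal H\to(-\infty,\infty]$ is measurable. In the notation of \cite{JZXML}, $V=\Phi^0+\Phi$ is the sum of the prior and likelihood potentials.

Let $\mathcal A$ be the set of all product probability measures $\nu=\prod_i\nu^i$. We study
\begin{equation}\label{eq:prob}
\argmin_{\nu\in\mathcal A}F(\nu),\qquad F(\nu):=\KL{\nu}{\mu}-\log Z.
\end{equation}
We call $F$ the free energy and denote its infimum over $\mathcal A$ by $F_*$. When the potential varies we write $F_V$ and $F_*(V)$. If the negative part $V_-$ is $\nu$-integrable, then
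\begin{equation}\label{eq:split}
F(\nu)=\KL{\nu}{\mu_r}+\int V\,d\nu .
\end{equation}
The first statement adapts the compactness arguments of \cite{PSSW} to this setting.

\begin{proposition}\label{prop:exist}
If $F_*<\infty$, then every minimizing sequence for \eqref{eq:prob} has a subsequence that converges in total variation to a minimizer.
\end{proposition}

For $\nu\in\mathcal A$ with $\nu\ll\mu_r$ and $S\subset I$, let $f_S$ be the density of $\prod_{i\in S}\nu^i$ with respect to $\prod_{i\in S}\mu_r^i$. We abbreviate $f=f_I$, $f_i=f_{\{i\}}$, $f_{-i}=f_{I\setminus\{i\}}$ and $\nu^{-i}=\prod_{j\ne i}\nu^j$.

\begin{definition}
A measure $\nu\in\mathcal A$ is \emph{stationary} if $F(\nu)<\infty$ and no change of a single factor decreases $F$. It is \emph{regular} if it is equivalent to $\mu_r$ and, for each $i$, the potential $\Phi_i:=-\log f_i$ satisfies
\begin{equation}\label{eq:mf}
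\Phi_i(x_i)=\int V(x_i,y)\,\nu^{-i}(dy)+\mathrm{Const}
\end{equation}
for $\mu_r^i$-almost every $x_i$, with an absolutely convergent integral.
\end{definition}

Every minimizer is stationary, and regularity is the conjunction of properties (1) and (2) from the Introduction. The next lemma is the usual Gibbs variational argument, arranged so that it requires no integrability. A closely related formula for finite alphabets appears in \cite{Umlaut}.

\begin{lemma}\label{lem:eq}
Let $\nu$ be stationary. For almost every $x_i$ the integral
\[
h_i(x_i):=\int\big(V(x_i,y)+\log f_{-i}(y)\big)\,\nu^{-i}(dy)
\]
is well defined in $(-\infty,\infty]$, and
\begin{equation}\label{eq:dom}
f_i=e^{F(\nu)-h_i}\le\E\big[e^{F(\nu)-V}\,\big|\,x_i\big].
\end{equation}
Moreover, $\nu$ is regular if and only if
\begin{equation}\label{eq:crit}
V(x_i,\cdot)\in L^1(\nu^{-i})\quad\text{for every $i$ and $\mu_r^i$-almost every $x_i$.}
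\end{equation}
\end{lemma}

\begin{remark}
Theorem 2.10 of \cite{JZXML} assumes a local bound on $\int V_+(x_i,\cdot)\,d\nu^{-i}$ and a weighted integral bound on $\exp(\int V_-(x_i,\cdot)\,d\nu^{-i})$, both uniform over trial classes $\mathcal A_j$. We read the constants defining $\mathcal A_j$ as depending on the trial factor, as in \cite[Remark 2.1]{SJ}. Then $\mathcal A_j$ is stable under reweighting by functions bounded above and away from zero, so every density is an almost everywhere limit of densities from $\mathcal A_j$. By Fatou's lemma the two bounds pass to every stationary measure. They give \eqref{eq:crit}, and by \eqref{eq:mf} they place its factors in the classes $\mathcal A_j$. That theorem therefore follows from Proposition \ref{prop:exist} and Lemma \ref{lem:eq}.
\end{remark}

\subsection{Mean-field approximation with infinitely many factors}\label{sec:mf}
Condition \eqref{eq:crit} involves the unknown measure $\nu$. To verify it from $V$ alone we must control the infinite product $f_{-i}$, and multiplying the bounds \eqref{eq:dom} would lose a constant for each block. The following theorem avoids this loss.

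\begin{theorem}\label{thm:main}
Let $M\le\infty$, $1<p<\infty$, $q=p/(p-1)$ and $e^{-V}\in L^p$. Let $\nu$ be stationary, and let $B\ge e^{F(\nu)}\|e^{-V}\|_p$.
\begin{enumerate}
\item[(i)] We have $\KL{\nu}{\mu_r}\le q\log B$ and
\begin{equation}\label{eq:Lp}
\Big\|\frac{d\nu}{d\mu_r}\Big\|_p\le\exp\big(p\,(4B)^p\big).
\end{equation}
\item[(ii)] If also $V\in L^q$, then $\nu$ is regular. The series $\sum_i\Phi_i$ converges almost everywhere and in $L^q$, and
\begin{equation}\label{eq:Lq}
\frac{d\nu}{d\mu_r}=\exp\Big(-\sum_{i\in I}\Phi_i\Big),\qquad
\Big\|\sum_{i\in I}\Phi_i\Big\|_q\le C(p,B)\,\|V\|_q ,
\end{equation}
where $C(p,B)$ depends only on $p$ and $B$.
\end{enumerate}
Whenever $e^{-V}\in L^p$ and $V\in L^q$, problem \eqref{eq:prob} has a solution, and all its solutions satisfy these conclusions with $B=e^{\E V}\|e^{-V}\|_p$.
\end{theorem}

\begin{remark}
Theorem 1.1 of \cite{LMY} corresponds to $\mu_r=\mathcal N(0,\kappa^{-1}\mathrm{Id})$ on $\R^n$ and a convex $C^2$ potential with $|V(x)|\le c_1e^{c_2|x|^2}$, $c_2<\kappa/2$. In that case $e^{-V}$ lies in every $L^p$ with $p<\infty$, and $V\in L^q$ for some $q>1$. Theorem \ref{thm:main} thus contains the positivity of the optimizer and the fixed-point equation proved there. It makes no claim of uniqueness.
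\end{remark}

Least-squares potentials are nonnegative, which corresponds to the endpoint $p=\infty$. For such potentials Theorem \ref{thm:main} applies as soon as $V\in L^{1+\delta}$ for some $\delta>0$. To describe the true threshold, define for a Borel function $\Psi:[0,\infty)\to(0,\infty)$ the index
\begin{equation}
\iota(\Psi):=\liminf_{t\to\infty}\frac{\log\log t}{\log t}\,\log\frac{\Psi(t)}{t}.
\end{equation}
A function equal to $t^{1+c/\log\log t}$ for large $t$ has index $c$.

\begin{theorem}\label{thm:end}
Let $0\le V<\infty$ and $b>0$, and let $\nu$ be stationary with $F(\nu)\le b$.
\begin{enumerate}
\item[(i)] If $M<\infty$ and $\E V<\infty$, then $\nu$ is regular.
\item[(ii)] If $M\le\infty$, $\iota(\Psi)>b$ and $\E\Psi(V)<\infty$, then $\nu$ is regular and
\[
\KL{\mu_r}{\nu}\le C(b,\Psi)\big(1+\E\Psi(V)\big),
\]
where $C(b,\Psi)$ depends only on $b$ and $\Psi$.
\end{enumerate}
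\end{theorem}

For minimizers, any $b\ge\E V$ is admissible. Theorem \ref{thm:inf} below shows that (ii) fails, even for minimizers, whenever $\iota(\Psi)<b$. We close this section with a consequence of \eqref{eq:Lp} for discretization.

\begin{corollary}\label{cor:disc}
Let $p,q$ be as in Theorem \ref{thm:main}. Suppose that $V_n\to V$ in $L^q$ and that $\|V_n\|_q+\|e^{-V_n}\|_p\le R$ for all $n$. Then
\[
|F_*(V_n)-F_*(V)|\le C(p,R)\,\|V_n-V\|_q .
\]
If $\nu_n$ minimizes $F_{V_n}$, then along a subsequence $d\nu_n/d\mu_r$ converges in every $L^s$, $1\le s<p$, to the density of a minimizer of $F_V$.
\end{corollary}

If $V_n$ depends only on $x_1,\dots,x_n$, then $\nu_n^i=\mu_r^i$ for $i>n$ by \eqref{eq:mf}, so $\nu_n$ is an ordinary $n$-block approximation. When $V\in L^q$ and $e^{-V}\in L^p$, the choice $V_n=\E[V\,|\,x_1,\dots,x_n]$ always satisfies the hypotheses, by Jensen's inequality and martingale convergence.

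\section{Applications to some nonlinear inverse problems}\label{sec:app}

We take the two hierarchical models of \cite[Section 3]{JZXML}. There the forward map is linear and the unknown function forms one block. We remove both restrictions.

\subsection{Nonlinear inverse problems with Gaussian noise}
Consider $d=\G(u)+\epsilon$, where $\G$ is a measurable map from a separable Hilbert space to $\R^{N_d}$. Let $\mathcal C_0$ be a positive definite trace-class operator with orthonormal eigenbasis $(e_j)$, and write $u=u_0+\sum_j\xi_j\mathcal C_0^{1/2}e_j$. Fix $K\in\mathbb N$. Let $\gamma_\lambda$ be the law under which the $\xi_j$ are independent centered Gaussians, with variance $\lambda^{-1}$ for $j\le K$ and variance $1$ for $j>K$. The model is
\[
u\,|\,\lambda\sim\gamma_\lambda,\quad \epsilon\,|\,\tau\sim\mathcal N(0,\tau^{-1}\mathrm{Id}),\quad
\lambda\sim\mathrm{Gamma}(\alpha_0,\beta_0),\quad\tau\sim\mathrm{Gamma}(\alpha_1,\beta_1).
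\]
The reference measure is the product of $\gamma_1$ and the two Gamma laws. With $S(u)=\sum_{j\le K}\xi_j^2$, the potential is
\begin{equation}\label{eq:VG}
V=\frac{\lambda-1}{2}S(u)-\frac K2\log\lambda+\frac\tau2\|\G(u)-d\|^2-\frac{N_d}2\log\tau .
\end{equation}
The blocks are $\lambda$, $\tau$ and the members of an arbitrary partition of $(\xi_j)_{j\ge1}$, for instance the partition into singletons. We write $\nu^u$ for the product of the factors belonging to this partition.

\begin{assumption}\label{ass:G}
For each $\lambda>0$ there is $s>2$ with $\int\|\G\|^s\,d\gamma_\lambda<\infty$.
\end{assumption}

By Fernique's theorem, this holds if $\|\G(u)\|\le Ce^{C\|u\|_X}$ for a separable Banach space $X$ carrying $\gamma_1$. Bounded linear maps and the log-normal Darcy flow map are of this type \cite{Stuart}.

\begin{theorem}\label{thm:gauss}
Under Assumption \ref{ass:G}, problem \eqref{eq:prob} with potential \eqref{eq:VG} has a solution. Every stationary measure is regular, and
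\begin{align}
\nu^\lambda&=\mathrm{Gamma}\Big(\alpha_0+\frac K2,\ \beta_0+\frac12\E^{\nu^u}S\Big),\label{eq:lam}\\
\nu^\tau&=\mathrm{Gamma}\Big(\alpha_1+\frac{N_d}2,\ \beta_1+\frac12\E^{\nu^u}\|\G-d\|^2\Big),
\end{align}
with finite parameters. If $\lambda^*,\tau^*$ are the means of these laws, then $\nu^u$ is stationary and regular for the reference measure $\gamma_{\lambda^*}$ and the potential $V^*=\frac{\tau^*}2\|\G-d\|^2$. Its density belongs to $L^p(\gamma_{\lambda^*})$ for every $p<\infty$.
\end{theorem}

\subsection{Nonlinear inverse problems with Laplace noise}
Now fix $\tau>0$ and let $\epsilon_l\,|\,w_l\sim\mathcal N(0,w_l^{-1})$ independently, where the $w_l$ are independent with density $\tau^{-1}w^{-2}e^{-1/(\tau w)}$. Each $\epsilon_l$ then has a Laplace distribution. We treat each $w_l$ as a block, with its prior as reference measure. The potential becomes
\begin{equation}\label{eq:VL}
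V=\frac{\lambda-1}{2}S(u)-\frac K2\log\lambda+\frac12\sum_{l=1}^{N_d}\Big(w_l(\G_l(u)-d_l)^2-\log w_l\Big).
\end{equation}

\begin{theorem}\label{thm:laplace}
Suppose that Assumption \ref{ass:G} holds and that $\gamma_1(\G_l=d_l)=0$ for every $l$. Then problem \eqref{eq:prob} with potential \eqref{eq:VL} has a solution. Every stationary measure is regular and satisfies \eqref{eq:lam}. Its factor $\nu^{w_l}$ is inverse Gaussian with shape $2/\tau$ and mean
\[
m_l=\Big(\frac{\tau}{2}\,\E^{\nu^u}(\G_l-d_l)^2\Big)^{-1/2}\in(0,\infty).
\]
The assertions of Theorem \ref{thm:gauss} about $\nu^u$ hold with $V^*=\frac12\sum_lm_l(\G_l-d_l)^2$.
\end{theorem}

The extra hypothesis excludes at most countably many values of each $d_l$.

\section{Concrete examples}\label{sec:ex}

In all the examples below $V$ is finite, so $\mu$ is equivalent to $\mu_r$. When a minimizer is not equivalent to $\mu_r$, it assigns probability zero to an event of positive posterior probability.

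\subsection{Two blocks}
The exponent $q$ in Theorem \ref{thm:main} is optimal already for $M=2$.

\begin{theorem}\label{thm:two}
Let $1<p<\infty$ and $1\le s<p/(p-1)$. There is a problem with $M=2$, $e^{-V}\in L^p$ and $V\in L^s$ whose unique minimizer is not equivalent to $\mu_r$.
\end{theorem}

\begin{remark}
The first moment in Theorem \ref{thm:end}(i) cannot be lowered either. On the unit square with Lebesgue measure, let $V=|x_1-x_2|^{-1}$ off the diagonal. Then $\E V^s<\infty$ for $0<s<1$, and $F_*<\infty$. If $f_1,f_2>0$ almost everywhere, both are bounded away from zero on a common set $A$ of positive length. Since $|A\cap(A+t)|\to|A|$ as $t\to0$, we have $\int_{A\times A}V=\infty$, and so $F(\nu)=\infty$.
\end{remark}

\subsection{Infinitely many blocks}
The threshold in Theorem \ref{thm:end} comes from rare events. The approximation can multiply the probability of each of infinitely many independent rare events by almost $e^b$. That $n$ of them occur together has probability about $1/n!$, and this probability is multiplied by almost $e^{bn}$. For $t\approx n!$ the factor is about $t^{b/\log\log t}$. The proof of the next theorem makes this precise.

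\begin{theorem}\label{thm:inf}
Let $b>0$ and $\iota(\Psi)<b$. There is a problem on $\{0,1\}^{\mathbb N}$ with
\[
0\le V<\infty,\qquad \E V+\E\Psi(V)<\infty,\qquad F_*\le b,
\]
whose unique minimizer is not equivalent to $\mu_r$. There is also a problem on $\{0,1\}^{\mathbb N}$ with bounded potential whose unique minimizer has an unbounded density.
\end{theorem}

Consequently, the condition $\E\Psi(V)<\infty$ guarantees regularity of minimizers for all nonnegative potentials on countable products if and only if $\iota(\Psi)=\infty$. No moment of order $V(\log V)^k$ is enough. The second assertion shows that \eqref{eq:Lp} has no analogue for $p=\infty$.

\begin{remark}
The reference measures in Theorem \ref{thm:inf} are carried by the finitely supported binary sequences, a closed discrete subset of $\ell^2$. By Tietze's theorem the potentials can be taken continuous on this Hilbert space.
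\end{remark}

\subsection{Convex potentials}
The last example answers the question in \cite[Section 1.3.3]{LMY}: without a growth hypothesis, the optimizer in Theorem 1.1 of that paper need not have a positive density.

\begin{theorem}\label{thm:convex}
Let $\mu_r$ be the standard Gaussian measure on $\R^3$, with three scalar blocks. There are a convex $C^\infty$ function $V:\R^3\to[0,\infty)$ and $a\in\R$ such that the unique minimizer satisfies $\nu^1([a,\infty))=0$.
\end{theorem}

\section{Conclusion}\label{sec:con}
Mean-field VBM is well founded for countably many blocks under moment conditions on the potential alone. These conditions are sharp in the $L^p$ scale and, for nonnegative potentials, in the finer scale measured by $\iota(\Psi)$. We have not decided the borderline case $\iota(\Psi)=b$. Our constants are independent of the number of blocks but grow quickly with the free energy, so the small-noise regime will need other estimates. The weakest growth condition that ensures regularity for convex potentials also remains to be found.

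\section{Appendix}

We use the following standard properties of the KL divergence: the chain rule, additivity over countable products, Pinsker's inequality, lower semicontinuity under setwise convergence, and the entropy inequality
\[
\int\varphi\,d\nu\le\KL{\nu}{\mu}+\log\int e^\varphi\,d\mu ,
\]
which includes $\varphi_+\in L^1(\nu)$ when the right side is finite. If $\nu\ll\mu_r$ is a product measure, martingale convergence gives
\begin{equation}\label{eq:mart}
f_S=\lim_{n\to\infty}\prod_{i\in S,\,i\le n}f_i\quad\text{almost everywhere.}
\end{equation}
By Fatou's lemma, $\E f_S^r\le\prod_{i\in S}\E f_i^r$ for $r\ge1$.

\pf{Proposition \ref{prop:exist}}
\begin{proof}
If $\nu_n\in\mathcal A$ and $F(\nu_n)$ is bounded, the densities $d\nu_n/d\mu$ are uniformly integrable. By the Dunford--Pettis theorem a subsequence converges setwise to a probability measure $\nu$. Testing on cylinder rectangles shows that $\nu\in\mathcal A$. If the sequence is minimizing, $\nu$ is a minimizer by lower semicontinuity. For $\sigma_n=(\nu_n+\nu)/2$ we have Csisz\'ar's identity \cite{Csiszar}
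\[
\KL{\nu_n}{\sigma_n}+\KL{\nu}{\sigma_n}=\KL{\nu_n}{\mu}+\KL{\nu}{\mu}-2\KL{\sigma_n}{\mu}.
\]
Since $\sigma_n\to\nu$ setwise, the upper limit of the right side is at most zero. Pinsker's inequality gives convergence in total variation.
\end{proof}

\pf{Lemma \ref{lem:eq}}
\begin{proof}
The function $z_i=\E[e^{-V}|x_i]$ is finite almost everywhere, and the $i$th marginal of $\mu$ is $\mu^i=Z^{-1}z_i\,\mu_r^i$. Where $z_i=0$ we have $h_i=\infty$ and $f_i=0$. Where $0<z_i<\infty$,
\[
k_i(x_i):=\KL{\nu^{-i}}{\mu(\cdot|x_i)}=h_i(x_i)+\log z_i(x_i)\in[0,\infty].
\]
In particular $h_i$ is well defined. For a probability measure $\sigma$ on $\mathcal H_i$, the chain rule gives
\[
\KL{\sigma\times\nu^{-i}}{\mu}=\KL{\sigma}{\mu^i}+\int k_i\,d\sigma .
\]
This is finite for $\sigma=\nu^i$, so $c:=\int e^{-k_i}d\mu^i>0$. The right side equals $\KL{\sigma}{\sigma_*}-\log c$, where $\sigma_*=c^{-1}e^{-k_i}\mu^i$. Stationarity forces $\nu^i=\sigma_*$ and $\KL{\nu}{\mu}=-\log c$. Hence $f_i=e^{F(\nu)-k_i}z_i$, which is \eqref{eq:dom}.

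Regularity includes \eqref{eq:crit}. Conversely, assume \eqref{eq:crit}. As $h_i$ is finite on a set of positive measure, $\log f_{-i}\in L^1(\nu^{-i})$. The integral defining $h_i$ therefore splits, which gives \eqref{eq:mf} and $f_i>0$ almost everywhere. For $M<\infty$ this proves equivalence. For $M=\infty$ we argue as for Kakutani's dichotomy \cite{Kakutani}. For each $n$ the event $\{f>0\}$ agrees with $\{f_{\{n+1,n+2,\dots\}}>0\}$ up to a null set. By the zero--one law it has $\mu_r$-measure one.
\end{proof}

\medskip\noindent\textbf{An estimate for products}

For $1<r<\infty$ let $n_r(t)=t$ on $[0,1]$ and $n_r(t)=t^{r-1}$ on $[1,\infty)$. Put
\[
N_r(z)=\int_0^{|z|}n_r(t)\,dt\quad(z\in\mathbb C),\qquad \omega_r(t)=t^r-1-r(t-1)\quad(t\ge0).
\]
The function $N_r$ is convex and $N_r(2z)\le2^{r+2}N_r(z)$. Moreover,
\begin{equation}\label{eq:elem}
|1+z|^r\le1+r\operatorname{Re}z+c_rN_r(z),\qquad N_r(t-1)\le c_r\,\omega_r(t).
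\end{equation}
These follow from Taylor's formula near $z=0$ and $t=1$, from growth of order $r$ at infinity, and from compactness in between.

Let $\nu\ll\mu_r$ be a product measure, let $J\subset I$ be finite, and let $\psi_i=\psi_i(x_i)$, $i\in J$, be real functions with $\E\psi_i=0$. Define
\[
P(z)=f_{I\setminus J}\prod_{i\in J}(f_i+z\psi_i),\qquad Q_\psi=P'(0)=\sum_{i\in J}\psi_if_{-i}.
\]
Cauchy's formula and Minkowski's inequality give, for every $\varepsilon>0$,
\begin{equation}\label{eq:cauchy}
\|Q_\psi\|_r\le\varepsilon^{-1}\sup_{|z|=\varepsilon}\|P(z)\|_r .
\end{equation}

\begin{lemma}\label{lem:prod}
If $\sum_{i\in I}(\E f_i^r-1)\le\Delta$ and $\sum_{i\in J}\E N_r(\psi_i)\le A$, then $\|Q_\psi\|_r\le\exp(C_r(\Delta+A))$.
\end{lemma}
\begin{proof}
Let $|z|=1$. The function $f_i-1+z\psi_i$ has mean zero, and $\E\omega_r(f_i)=\E f_i^r-1$. By \eqref{eq:elem}, convexity and the doubling property,
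\[
\E|f_i+z\psi_i|^r\le1+c_r\E N_r(f_i-1+z\psi_i)\le1+C_r\big(\E f_i^r-1+\E N_r(\psi_i)\big).
\]
Also $\E f_{I\setminus J}^r\le e^\Delta$. Multiply these bounds using independence, and apply \eqref{eq:cauchy} with $\varepsilon=1$.
\end{proof}

Step 2 of the next proof uses a form of Rosenthal's inequality \cite{Rosenthal}, whose short proof we include. Step 4 is a weighted version of the classical $L^q$ bounds for conditional expectations on independent $\sigma$-fields; see \cite{BK,Bourgain}.

\pf{Theorem \ref{thm:main}}
\begin{proof}
Note that $B\ge1$, because $F(\nu)\ge-\log Z$.

\emph{Step 1: entropy.} The entropy inequality with $\varphi=-(p-1)V$ gives $V_-\in L^1(\nu)$ and
\[
-(p-1)\int V\,d\nu\le F(\nu)+p\log\|e^{-V}\|_p .
\]
By \eqref{eq:split}, $\KL{\nu}{\mu_r}\le q\big(F(\nu)+\log\|e^{-V}\|_p\big)\le q\log B$.

\emph{Step 2: the $L^p$ bound.} Let $g=e^{F(\nu)-V}$. Then $\|g\|_p\le B$ and $f_i\le\E[g|x_i]$, so $f_i\in L^p$. Put $L=2^{q+1}B$ and $\varphi_i=f_i^{p-1}1_{\{f_i>L\}}$. For a finite set $J\subset I$ let
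\[
Y=\sum_{i\in J}\varphi_i,\qquad T=\sum_{i\in J}\E\big[f_i^p1_{\{f_i>L\}}\big]=\sum_{i\in J}\E\varphi_i^q=\sum_{i\in J}\E[f_i\varphi_i]<\infty .
\]
We have $\E Y\le T/L$. Since $\varphi_i$ is independent of $Y-\varphi_i$,
\[
\E Y^q\le2^{q-1}\sum_{i\in J}\E\big[\varphi_i\big(\varphi_i^{q-1}+(Y-\varphi_i)^{q-1}\big)\big]
\le2^{q-1}\Big(T+\frac TL\|Y\|_q^{q-1}\Big).
\]
Thus $\|Y\|_q\le\max\{2T^{1/q},2^qT/L\}$. All the factors are dominated by conditional expectations of the same function $g$, so
\[
T\le\E[gY]\le B\|Y\|_q\le\max\{2BT^{1/q},T/2\}.
\]
It follows that $T\le(2B)^p$, whatever the set $J$.

Comparing second derivatives gives $\omega_p(t)\le p(p-1)L^{p-1}(t\log t-t+1)$ on $[0,L]$. For $t>L$ we have $\omega_p(t)\le t^p$. With Step 1 we obtain
\begin{equation}\label{eq:Delta}
\sum_{i\in I}(\E f_i^p-1)\le p^2\,2^{2p-1}B^{p-1}\log B+(2B)^p\le p^2(4B)^p=:\Delta .
\end{equation}
Hence $\E f_S^p\le e^\Delta$ for every $S\subset I$. This proves (i).

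\emph{Step 3: regularity.} Let $V\in L^q$. From now on $C$ depends only on $p$ and $B$. By H\"older's inequality, the function $x_i\mapsto\int|V(x_i,\cdot)|\,d\nu^{-i}$ has $L^q$ norm at most $\|V\|_q\|f_{-i}\|_p<\infty$. So $\nu$ is regular by Lemma \ref{lem:eq}, and $\Phi_i\in L^q$. For centered $\psi_i\in L^p$, equation \eqref{eq:mf} and Fubini's theorem give
\begin{equation}\label{eq:dual}
\sum_{i\in J}\E[\Phi_i\psi_i]=\E[VQ_\psi].
\end{equation}
The choice $\psi_i=1-f_i$ turns this into
\begin{equation}\label{eq:jeff}
\sum_{i\in J}\big(\KL{\mu_r^i}{\nu^i}+\KL{\nu^i}{\mu_r^i}\big)=\E[VQ_\psi].
\end{equation}
For this choice Lemma \ref{lem:prod} applies with $r=p$ and $A=c_p\Delta$, by \eqref{eq:elem} and \eqref{eq:Delta}. The nonnegative numbers $\E\Phi_i=\KL{\mu_r^i}{\nu^i}$ therefore satisfy
\begin{equation}\label{eq:means}
\sum_{i\in I}\E\Phi_i\le C\|V\|_q .
\end{equation}

\emph{Step 4: the $L^q$ bound.} If $V=0$ almost everywhere, all the $\Phi_i$ vanish, so assume $\|V\|_q>0$. Put $v_i=\Phi_i-\E\Phi_i$. Centering a function increases $\E N_p$ by at most a factor depending on $p$, by convexity, doubling and Jensen's inequality. Thus \eqref{eq:dual} and Lemma \ref{lem:prod} yield a number $R=C\|V\|_q>0$ such that, for functions $\psi_i(x_i)$ that need not be centered,
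\begin{equation}\label{eq:orlicz}
\sum_{i\in J}\E N_p(\psi_i)\le1\quad\Longrightarrow\quad\sum_{i\in J}\E[v_i\psi_i]\le R .
\end{equation}
Take $\psi_i=\operatorname{sgn}(v_i)\,n_q(|v_i|/R)$, and set $A_1=\sum_J\E N_p(\psi_i)$ and $A_2=\sum_J\E N_q(v_i/R)$. Both are finite. Since $n_p$ and $n_q$ are inverse functions, the equality case of Young's inequality gives $\sum_J\E[v_i\psi_i]=R(A_1+A_2)$. By convexity, \eqref{eq:orlicz} applies to $\psi_i/\max\{1,A_1\}$. Hence $A_1+A_2\le\max\{1,A_1\}$, and so $A_2\le1$.

Now apply Lemma \ref{lem:prod} with $r=q$ to the measure $\mu_r$ itself and the functions $v_i/R$. It gives $\|\sum_Jv_i\|_q\le CR$. The partial sums of $\sum_iv_i$ form a martingale bounded in $L^q$, so they converge almost everywhere and in $L^q$. Together with \eqref{eq:means} and \eqref{eq:mart}, this proves \eqref{eq:Lq}.

The last assertion follows from $F_*\le F(\mu_r)=\E V$ and Proposition \ref{prop:exist}.
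\end{proof}

\pf{Theorem \ref{thm:end}}
\begin{proof}
By \eqref{eq:dom} and \eqref{eq:split}, $f_i\le e^b$ and $\KL{\nu}{\mu_r}\le b$. For $M<\infty$ we get $f_{-i}\le e^{(M-1)b}$, so $\E V<\infty$ implies \eqref{eq:crit}. This proves (i).

For (ii), fix $b<b_1<b_2<c<\iota(\Psi)$ and $\varepsilon\in(0,1]$ with $(1+\varepsilon)e^b\le e^{b_1}$. On $[0,e^b]$ we have $(t-1)^2\le2e^b(t\log t-t+1)$. Therefore
\[
\sum_{i\in I}\E(f_i-1)^2\le2be^b .
\]
Let $\psi_i=1-f_i$ and $|z|\le\varepsilon$. The function $w=f_i+z\psi_i$ satisfies $\E w=1$, $|w|\le e^{b_1}$ and $|w-1|\le2|f_i-1|$. For $r\ge2$ the Hessian of $w\mapsto|w|^r$ has norm at most $r(r-1)|w|^{r-2}$. Taylor's formula at $w=1$ gives
\[
\E|f_i+z\psi_i|^r\le1+2r^2e^{b_1r}\,\E(f_i-1)^2 .
\]
Let $Q$ be either one of the functions $f_{-i}$, or $Q_\psi$ for a finite set $J$. We multiply the last bounds, taking $z=0$ in the unperturbed factors, and use \eqref{eq:cauchy}. The result is
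\begin{equation}\label{eq:moments}
\|Q\|_r\le\varepsilon^{-1}\exp\big(4be^b\,re^{b_1r}\big),\qquad r\ge2 .
\end{equation}

Put $\Lambda=1+\E\Psi(V)$ and $A_k=\{e^k\le V<e^{k+1}\}$. There is $k_0$, depending only on $b$ and $\Psi$, such that for $k\ge k_0$
\[
\mu_r(A_k)\le\Lambda\exp\Big(-k-\frac{ck}{\log k}\Big),\qquad r_k:=\frac{\log k}{b_2}\ge2 .
\]
Since $r_ke^{b_1r_k}=O(k^{b_1/b_2}\log k)=o(k/\log k)$, H\"older's inequality and \eqref{eq:moments} give
\[
\E\big[V|Q|1_{A_k}\big]\le e^{k+1}\|Q\|_{r_k}\,\mu_r(A_k)^{1-1/r_k}
\le\Lambda\exp\Big(-(c-b_2+o(1))\frac{k}{\log k}\Big),
\]
where the term $o(1)$ depends only on $b$ and $\Psi$. These bounds are summable. The set $\{V<e^{k_0}\}$ contributes at most $e^{k_0}\|Q\|_2$. Hence $\E[V|Q|]\le C(b,\Psi)\Lambda$.

The case $Q=f_{-i}$ gives \eqref{eq:crit}, so $\nu$ is regular and $\Phi_i\in L^1$. As the $\psi_i$ are bounded, \eqref{eq:jeff} remains valid. The case $Q=Q_\psi$, with $J\uparrow I$, gives the bound on $\KL{\mu_r}{\nu}$.
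\end{proof}

\pf{Corollary \ref{cor:disc}}
\begin{proof}
By Fatou's lemma, $V$ satisfies the same bound as the $V_n$. By Theorem \ref{thm:main}, the densities of all minimizers for $V$ and for the $V_n$ have $L^p$ norm at most $C=C(p,R)$. For any of these measures $\nu$, \eqref{eq:split} gives $|F_{V_n}(\nu)-F_V(\nu)|\le C\|V_n-V\|_q$. This proves the estimate, and it shows that $(\nu_n)$ is a minimizing sequence for $F_V$. By Proposition \ref{prop:exist}, a subsequence of the densities converges in $L^1$. Interpolation with the $L^p$ bound finishes the proof.
\end{proof}

\pf{Theorems \ref{thm:gauss} and \ref{thm:laplace}}
\begin{proof}
We have $Z<\infty$ because $\tau^{N_d/2}$ and $w_l^{1/2}$ are integrable under their priors. In the Gaussian case $F(\mu_r)<\infty$. In the Laplace case the free energy is finite once the $w_l$-factors of $\mu_r$ are replaced by uniform laws on $[1,2]$. Minimizers exist by Proposition \ref{prop:exist}.

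Let $\nu$ be stationary, and let $t$ be one of the hyper-parameter blocks. The potential has the form
\[
V=t\,\Theta(u)-\kappa\log t+\text{terms independent of }t,
\]
where $(\Theta,\kappa)$ is $(S/2,K/2)$, $(\|\G-d\|^2/2,N_d/2)$ or $((\G_l-d_l)^2/2,1/2)$. Since $\nu^t$ has no atoms, the function $h_t$ of Lemma \ref{lem:eq} is finite at two distinct points. Subtracting the two integrands shows that $\Theta\in L^1(\nu^u)$. It follows that $h_t(t)=t\,\E^{\nu^u}\Theta-\kappa\log t+\mathrm{Const}$ for all $t>0$. Formula \eqref{eq:dom} now gives the stated laws. In the Laplace case $\E^{\nu^u}(\G_l-d_l)^2>0$, because $\nu^u\ll\gamma_1$ and $\gamma_1(\G_l=d_l)=0$.

These laws have finite means, finite logarithmic moments and finite divergence from their reference measures. Keep them fixed, and replace $\nu^u$ by any product measure $\eta\ll\gamma_1$. The integrand $\log f+V$ in the free energy has integrable negative part, so we may integrate out the hyper-parameters first. Since $\log(d\gamma_{\lambda^*}/d\gamma_1)=-\frac12(\lambda^*-1)S+\mathrm{Const}$, the free energy equals
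\[
\KL{\eta}{\gamma_{\lambda^*}}+\int V^*\,d\eta+\mathrm{Const}.
\]
Thus $\nu^u$ is stationary for $(\gamma_{\lambda^*},V^*)$. Here $V^*\ge0$, and $V^*\in L^q(\gamma_{\lambda^*})$ for some $q>1$ by Assumption \ref{ass:G}. Theorem \ref{thm:main} gives all the assertions about $\nu^u$. Together with the moments just obtained, they give \eqref{eq:crit} for the full potential. Hence $\nu$ is regular.
\end{proof}

\medskip\noindent\textbf{Adding a binary block}

The next two proofs share the following construction.

\begin{lemma}\label{lem:switch}
Let $U$ be a potential on a product space $\mathcal Y$ with product reference measure $\rho$. Let $W:\mathcal Y\to[0,\infty)$ be measurable and let $\pi\in(0,1)$. Suppose that a product measure $\eta_*$ satisfies $F_U(\eta_*)<\infty$, $\int W\,d\eta_*=\infty$ and
\begin{equation}\label{eq:gap}
F_U(\eta)-F_U(\eta_*)>\pi^{-1}\exp\Big(-\int W\,d\eta\Big)
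\end{equation}
for all product measures $\eta\ne\eta_*$. Add a block $x_0\in\{0,1\}$ with $\mu_r^0(\{0\})=\pi$, and let $V(x_0,y)=U(y)+x_0W(y)$. Then $\delta_0\times\eta_*$ is the unique minimizer of $F_V$, and $F_*(V)=F_U(\eta_*)-\log\pi$. This minimizer is not equivalent to $\mu_r^0\times\rho$.
\end{lemma}
\begin{proof}
With the convention $0\cdot\infty=0$,
\[
F_V(\sigma\times\eta)=F_U(\eta)+\KL{\sigma}{\mu_r^0}+\sigma(\{1\})\int W\,d\eta .
\]
The minimum over $\sigma$ of the last two terms is
\[
-\log\big(\pi+(1-\pi)e^{-\int Wd\eta}\big)\ge-\log\pi-\pi^{-1}e^{-\int Wd\eta}.
\]
By \eqref{eq:gap}, every $\eta\neq\eta_*$ gives a value larger than $F_U(\eta_*)-\log\pi$. For $\eta=\eta_*$ this value is attained at $\sigma=\delta_0$, and every other $\sigma$ gives $+\infty$.
\end{proof}

\pf{Theorem \ref{thm:two}}
\begin{proof}
Choose $1-1/p<\theta<\beta<1/s$. On $\mathcal Y=(0,1]$ with Lebesgue measure, let
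\[
U(y)=-\log(\theta y^{\theta-1}),\qquad W(y)=L+y^{-\beta},\qquad\eta_*(dy)=\theta y^{\theta-1}dy,\qquad\pi=\tfrac12 ,
\]
where $L>0$. Then $V=U+x_0W$ satisfies $e^{-V}\in L^p$ and $V\in L^s$. Also $\int W\,d\eta_*=\infty$ and $F_U(\eta)=\KL{\eta}{\eta_*}$.

Let $\delta=\sup_A|\eta(A)-\eta_*(A)|>0$. Pinsker's inequality gives $F_U(\eta)\ge2\delta^2$. If $\delta\le1/2$, the interval $(0,(2\delta)^{1/\theta}]$ has $\eta$-measure at least $\delta$, so
\[
\int W\,d\eta\ge L+\delta(2\delta)^{-\beta/\theta}.
\]
Since $\beta>\theta$, the function $\delta^{-2}\exp(-\delta(2\delta)^{-\beta/\theta})$ is bounded on $(0,1/2]$. If $\delta>1/2$, we use $\int W\,d\eta\ge L$. In both cases \eqref{eq:gap} holds for a large $L$ independent of $\eta$, and Lemma \ref{lem:switch} applies.
\end{proof}

\pf{Theorem \ref{thm:inf}}
\begin{proof}
Replacing $\Psi(t)$ by $\Psi(t)+t$ changes the index to $\max\{\iota(\Psi),0\}<b$. So we may assume $\Psi(t)\ge t$. Fix $\iota(\Psi)<c<a<b$ and $\varepsilon\in(0,1)$ with $c<a+2\log(1-\varepsilon)$. Put $\gamma=\varepsilon^3/2$ and $\bar s=1/(2a+1)$. Choose $\lambda\in(0,\bar s)$ so small that
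\[
\frac a{1-\lambda}<b,\qquad\frac{b+2}{\log(1/\lambda)}\le\bar s,
\]
and let $\lambda_k=2^{-k}\lambda$.

Split the coordinates of $\mathcal Y=\{0,1\}^{\mathbb N}$ into groups $I_k$, $k\ge1$, whose finite sizes $N_k$ are chosen in Step 2. For $i\in I_k$ define $0<r_i<s_i^*$ by
\[
s_i^*=\frac{\lambda_k}{N_k},\qquad\frac{r_i}{1-r_i}=\frac{s_i^*}{1-s_i^*}\exp\Big(-\frac a{1-s_i^*}\Big).
\]
Let $\rho$ and $\eta_*$ be the products of Bernoulli laws with parameters $r_i$ and $s_i^*$. Since $\sum_is_i^*=\lambda$, both are carried by finitely supported sequences. Define
\[
U=A\,1_{\{y=0\}},\qquad A=a\prod_i(1-s_i^*)^{-1}\le\frac a{1-\lambda}<b .
\]

\emph{Step 1: the minimizer for $U$.} We claim that, for any choice of the $N_k$, we have $F_U(\eta_*)\le A$ and
\begin{equation}\label{eq:coer}
F_U(\eta)-F_U(\eta_*)\ge\min\big\{1,\tfrac12\KL{\eta}{\eta_*}\big\}
\end{equation}
for every product measure $\eta$. Write $s_i$ for the parameters of $\eta$ and $\kl$ for the divergence between Bernoulli laws. Then
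\[
F_U(\eta)=\sum_i\kl(s_i,r_i)+A\prod_i(1-s_i).
\]
This is finite at $\eta_*$, because $\kl(s_i^*,r_i)+\kl(r_i,s_i^*)=a(s_i^*-r_i)/(1-s_i^*)$.

Suppose first that $F_U(\eta)\le b+1$. From $\kl(s_i,r_i)\ge s_i\log(1/\lambda)-\log2$ we get $s_i\le\bar s$. Since $\eta\ll\rho$, the Borel--Cantelli lemma gives $\sum_is_i<\infty$. The inequality $e^w\ge1+w$ yields
\[
A\prod_i(1-s_i)\ge a+a\sum_i\log\frac{1-s_i}{1-s_i^*}.
\]
Therefore $F_U(\eta)-F_U(\eta_*)\ge\sum_i(\theta_i(s_i)-\theta_i(s_i^*))$, where $\theta_i(s)=\kl(s,r_i)+a\log(1-s)$. The definition of $r_i$ says that $\theta_i'(s_i^*)=0$. On $(0,\bar s]$,
\[
\theta_i''(s)=\frac1{s(1-s)}\Big(1-\frac{as}{1-s}\Big)\ge\frac1{2s(1-s)} .
\]
Hence $\theta_i(s_i)-\theta_i(s_i^*)\ge\frac12\kl(s_i,s_i^*)$, which proves \eqref{eq:coer} in this case. The choice $\eta=\rho$ gives $F_U(\eta_*)\le F_U(\rho)\le A$. This in turn gives \eqref{eq:coer} when $F_U(\eta)>b+1$.

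\emph{Step 2: rare events.} For each $k\ge1$ we find $t_k>0$ and integers $n_k,N_k\ge1$ such that $E_k=\{\sum_{i\in I_k}y_i\ge n_k\}$ satisfies
\begin{equation}\label{eq:Ek}
\Psi(t_k)\rho(E_k)\le2^{-k},\qquad t_k\,\eta(E_k)\ge k\ \text{ whenever }\KL{\eta}{\eta_*}\le\gamma\lambda_k .
\end{equation}
Here $\eta$ ranges over product measures. Fix $k$ and put $\kappa=(1-\varepsilon)^2\lambda_k<1$. For large $t$, let $n=n(t)$ be the largest integer with $t\kappa^n/n!\ge ek$. Then $t\kappa^n/n!<ek(n+1)/\kappa$, and Stirling's formula gives $\log t/\log\log t=(1+o(1))n$. There are arbitrarily large $t$ with $\Psi(t)\le t\exp(c\log t/\log\log t)$. Along such $t$,
\[
\Psi(t)\frac{(e^{-a}\lambda_k)^n}{n!}\le\exp\Big(\big(c-a-2\log(1-\varepsilon)+o(1)\big)n\Big)\longrightarrow0 .
\]
Choose $t_k$ and $n_k=n(t_k)\ge1$ so that the left side is less than $2^{-k}$.

For $i\in I_k$ we have $\rho(E_k)\le(N_kr_i)^{n_k}/n_k!$, and $N_kr_i\to e^{-a}\lambda_k$ as $N_k\to\infty$. So the first part of \eqref{eq:Ek} holds for large $N_k$.

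Now let $\KL{\eta}{\eta_*}\le\gamma\lambda_k$. For $s\le s^*$ we have $\kl(s,s^*)\ge(s^*-s)^2/(2s^*)$. Each $i\in I_k$ with $s_i<(1-\varepsilon)s_i^*$ thus contributes at least $\varepsilon^2\lambda_k/(2N_k)$ to the divergence, and there are at most $\varepsilon N_k$ such indices. Under $\eta$, the sum $\sum_{I_k}y_i$ therefore stochastically dominates a binomial variable with parameters $\lceil(1-\varepsilon)N_k\rceil$ and $(1-\varepsilon)\lambda_k/N_k$. This binomial law does not depend on $\eta$, and it tends to the Poisson law with mean $\kappa<1$. For large $N_k$ we obtain $\eta(E_k)\ge e^{-1}\kappa^{n_k}/n_k!\ge k/t_k$. This proves \eqref{eq:Ek}.

In particular $\eta_*(E_k)/\rho(E_k)\ge k2^k$. By \eqref{eq:coer}, $\eta_*$ is the unique minimizer for the bounded potential $U$. This proves the second assertion of the theorem.

\emph{Step 3: the potential $V$.} Let $\pi=e^{A-b}$, and choose $t_0>0$ with $\pi^{-1}e^{-(1-\log2)t_0}<\gamma\lambda/4$. For finitely supported $y$ define
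\[
W(y)=\max\big(\{t_0\}\cup\{t_k:\ k\ge1,\ y\in E_k\}\big),
\]
and let $W=t_0$ elsewhere. By \eqref{eq:Ek}, $\int W\,d\eta_*=\infty$.

Given a product measure $\eta\ne\eta_*$, let $k\ge0$ be the smallest integer with $\KL{\eta}{\eta_*}>\gamma\lambda_{k+1}$. By \eqref{eq:coer} and \eqref{eq:Ek},
\begin{gather*}
F_U(\eta)-F_U(\eta_*)\ge\gamma\lambda2^{-k-2},\\
\int W\,d\eta\ge\max\{t_0,k\}\ge(1-\log2)t_0+k\log2 .
\end{gather*}
So \eqref{eq:gap} holds. By Lemma \ref{lem:switch}, the unique minimizer for $V=U+x_0W$ is not equivalent to the reference measure, and $F_*\le A-\log\pi=b$.

Finally, $U=0$ on each $E_k$. At every point, therefore, either $V\in\{0,A,t_0,A+t_0\}$, or $V=t_k$ for some $k\ge1$ with $y\in E_k$. By \eqref{eq:Ek}, $\E V\le\E\Psi(V)<\infty$.
\end{proof}

\pf{Theorem \ref{thm:convex}}
\begin{proof}
\emph{Step 1: two facts.} Consider lower semicontinuous convex potentials $U:\R^3\to[0,\infty]$ with $F_*(U)<\infty$. Each has a unique minimizer $\nu_U$. Existence is Proposition \ref{prop:exist}. Uniqueness follows as in \cite{LMY} from displacement convexity \cite{McCann}. Indeed, the interpolation between two minimizers by coordinatewise monotone maps consists of product measures. Along it $\int U\,d\nu$ is convex and $\KL{\nu}{\mu_r}$ is strictly convex.

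The second fact is a stability property of such potentials.
\begin{quote}
$(*)$ If $U^{(j)}\to U$ pointwise, and on each compact set $U^{(j)}\le U$ for all large $j$, then $\nu_{U^{(j)}}\to\nu_U$ setwise.
\end{quote}
To prove it, condition $\nu_U$ on large cubes. This gives compactly supported product measures whose free energies for $U$ tend to $F_*(U)$. Hence $\limsup_jF_*(U^{(j)})\le F_*(U)$. In particular the divergences of the $\nu_{U^{(j)}}$ from $\mu_r$ are bounded. As in Proposition \ref{prop:exist}, every subsequence has a further subsequence converging setwise to some $\nu\in\mathcal A$. For $W_m=\inf_{j\ge m}U^{(j)}$, lower semicontinuity gives $F_{W_m}(\nu)\le F_*(U)$. Since $W_m\uparrow U$, monotone convergence gives $F_U(\nu)\le F_*(U)$. So $\nu=\nu_U$, and $(*)$ follows.

\emph{Step 2: moving a hard constraint to infinity.} Denote the coordinates by $x,y,z$. Let $w_k=y$ for odd $k$ and $w_k=z$ for even $k$. Fix a smooth, convex, Lipschitz function $\varphi$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. For positive numbers $c_k$ and $m_k$, put
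\[
U_k=\sum_{l<k}m_l\,\varphi(x+w_l-c_l),\qquad
\chi_k=\begin{cases}0,&x+w_k\le c_k,\\ \infty,&x+w_k>c_k.\end{cases}
\]
All these functions vanish on the negative octant, so Step 1 applies to their sums. We choose $a$, $c_k$ and $m_k$ so that $c_{k+1}\ge c_k+1$ and the measures $\nu_k=\nu_{U_k+\chi_k}$ satisfy
\begin{equation}\label{eq:inv}
\nu_k(w_k>c_k-a)>0 .
\end{equation}
By independence, any product measure that is carried by $\{x+w_k\le c_k\}$ and charges $\{w_k>c_k-a\}$ has $\esssup x<a$.

Take $c_1=1$, and take $a$ so large that \eqref{eq:inv} holds for $k=1$. Suppose that it holds for $k$. By $(*)$ we can choose $c_{k+1}\ge c_k+1$ so large that the minimizer $\nu'$ for $U_k+\chi_k+\chi_{k+1}$ still charges $\{w_k>c_k-a\}$. Then $a':=\esssup_{\nu'}x<a$.

Apply \eqref{eq:dom} to $\nu'$ and the coordinate $w_{k+1}$. The function $\chi_k$ does not involve this coordinate, and it vanishes $\nu'$-almost surely. The function $U_k$ is Lipschitz. The measure $\nu'$ has finite divergence from $\mu_r$, and hence finite first moments. So the function $h_i$ for this coordinate is finite on $(-\infty,c_{k+1}-a')$, and the density of $w_{k+1}$ is positive almost everywhere on that interval. Since $a'<a$, the measure $\nu'$ charges $\{w_{k+1}>c_{k+1}-a\}$.

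As $m_k\to\infty$, the potential $U_{k+1}+\chi_{k+1}$ increases to $U_k+\chi_k+\chi_{k+1}$. By $(*)$, a large finite $m_k$ gives \eqref{eq:inv} for $k+1$. This completes the induction.

\emph{Step 3: the limit.} Since $c_k\to\infty$, the sum $V=\sum_{k\ge1}m_k\varphi(x+w_k-c_k)$ is locally finite. So $V$ is finite, nonnegative, smooth and convex. On each compact set $U_k+\chi_k=V$ for large $k$, and $(*)$ gives $\nu_k\to\nu_V$ setwise. By \eqref{eq:inv}, $\nu_k(x\ge a)=0$ for every $k$. Hence $\nu_V(x\ge a)=0$.
\end{proof}

\end{document}
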